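# Certified Look-Back Refresh: Calibrating on the Queries That Triggered the Refresh

Claude

*Autonomous unpublished manuscript*

## Abstract

When misses prompt the refresh of a conformal predictor, the operator already holds a window of recent labeled queries. The protocol of Dubey and Huo (2026) forbids calibrating on that window, because it influenced the decision. We show that the window can be used, with the same bound on the miss rate and the same error level $\gamma$, whenever the trigger is *monotone*, meaning that additional misses never postpone it. The reason is a *backward domination theorem*: read backward from any monotone stopping time, an i.i.d. sequence can be coupled with a fresh one so that every order statistic of every window is at least as large. If the refresh also replaces the model, plain look-back calibration can fail with probability one. We repair it by taking the larger of two thresholds, one from the window and one from its covered queries. This rule is valid for every incoming score without a multiplicity correction, and its threshold is, to first order, the smallest that a rule with bounded memory can certify. Finally, the incoming model may be chosen from the miss record, out of a class of any size. We bound the error in finite samples and prove that its worst case converges to $\gamma+\tfrac14e^{-z^2/2}$, where $z$ is the upper $\gamma$-quantile of the standard normal law.

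## 1 Introduction

**Motivating application.** A conformal question-answering service returns a set of answers, and it *misses* when the set omits the true one. Dubey and Huo (2026) show how to monitor such a service while its model and threshold are repeatedly replaced. Each configuration receives a *certificate*: an upper bound on its miss rate, called the *allowance*, that is wrong with probability at most $\gamma$. A betting process then watches labeled queries for excess misses. By the time this evidence prompts a refresh, many labels from current traffic have been collected.

**The challenge.** Their protocol cannot use those labels. Its appendix on calibration from labeled traffic rules out such a *look-back block*, since the refresh was decided with it in view. The replacement needs $n$ labels that the monitor never used, or it must wait for the next $n$ while the suspect configuration stays in service. The concern is real: an operator free to choose the moment can wait for a window whose certificate is wrong.

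**Problem formulation.** We ask for which refresh rules the last $n$ labeled queries can certify the incoming configuration as well as $n$ fresh ones would. The guarantee should be distribution-free and should not deteriorate with the time spent waiting.

**State of the art.** To our knowledge, no existing method gives such a certificate (Appendix C). Time-uniform quantile bounds tolerate any stopping time, but they are wider and concern a sample that grows from a fixed start (Howard and Ramdas, 2022; Hultberg et al., 2026). A union bound over sliding windows weakens with elapsed time. For monotone stopping rules, Shin et al. (2019, 2020) determine the sign of the bias of whole-sample averages, which does not control a tail probability.

**What we propose.** In a *look-back refresh*, the operator fixes a monotone trigger at the start of an epoch and calibrates on the most recent queries when it fires. Fixed-stake betting processes, their mixtures, CUSUM charts and miss counters all give monotone triggers. If the score changes, the operator also calibrates on the covered queries of the window and deploys the larger threshold.

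**Advantages of the proposed method.** Once an epoch is $n$ queries old, a refresh needs no further label and no further query. The allowance is that of a fresh block, and the error level holds conditionally on the trigger having fired. The false-alarm bound of Dubey and Huo is unchanged.

**What is inherited, what we use, and what is new.** We inherit the protocol and its budget accounting from Dubey and Huo, and the order-statistic certificate from Wilks (1941) and Vovk (2012). We use Harris's inequality, Strassen's theorem and the intersection–union principle (Berger, 1982). The new results are the backward domination theorem, the look-back certificates and the matching lower bounds.

**Organization.** Sections 2 and 3 give the model and the method. Section 4 states the guarantees, and Section 5 gives numerical examples. Proofs are in Appendices A and B.

## 2 Problem formulation

**One epoch.** An epoch is a run of queries served by one score function $s$ and one threshold $q_0$. We number its labeled queries $Z_1,Z_2,\dots$ and condition on the history $\mathcal H$ at its start. Any scoring randomness, such as quantizer dither, is part of $Z_t$. The true-answer score and the miss are
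$$S_t=s(Z_t),\qquad M_t=\mathbf 1\{S_t>q_0\}.$$
A query with $M_t=0$ is *covered*. The operator also has randomness $\xi$ independent of the queries.

If a score has distribution function $F$, a threshold $q$ has miss rate $1-F(q)$. With $F^{-1}(v)=\inf\{c:F(c)\ge v\}$, a certificate with allowance $u$ is *wrong* when
$$1-F(q)>u,\quad\text{equivalently}\quad q<F^{-1}(1-u). \tag{1}$$

**Monotone triggers.** A trigger $\tau\in\{1,2,\dots,\infty\}$ is *monotone* in a real sequence $(X_t)$ if
$$\mathbf 1\{\tau\le t\}=g_t(X_1,\dots,X_t,\xi)$$
for measurable functions $g_t$ that are nondecreasing in each $X_i$. Shin et al. (2019) call such rules optimistic. A trigger monotone in the misses is monotone in the scores. Minima and maxima of monotone triggers are monotone, so we can enforce $\tau\ge n$ by taking $\max(\tau,n)$.

We write $\mathbb P_T=\mathbb P(\,\cdot\mid\tau<T)$. Statements about $\mathbb P_T$ hold for every $T\in\{2,3,\dots,\infty\}$ with $\mathbb P(\tau<T)>0$.

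**The goal.** We want a threshold computed from queries up to $\tau$ whose certificate is wrong with $\mathbb P_T$-probability at most $\gamma$, at the allowance a fresh block would give.

**Scope.** Queries are independent, and identically distributed unless stated otherwise. The window lies inside the epoch. The incoming score is not trained on the contents of the epoch's queries. Dependent streams and general non-monotone triggers are not covered.

## 3 Proposed method: look-back refresh

### 3.1 Fix the trigger, then watch

**The design precedes the epoch.** From $\mathcal H$ the operator fixes a monotone trigger, a window length $n$, an order $k\le n$ and a level $\gamma\in(0,1/2)$. The allowance $u$ is the $(1-\gamma)$-quantile of $\mathrm{Beta}(n+1-k,k)$. Equivalently, with $d=n-k$,
$$\mathbb P(\mathrm{Bin}(n,u)\le d)=\gamma. \tag{2}$$
A binomial median is at most $\lceil nu\rceil$, so $d<nu$.

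**The monitor can supply the trigger.** Let $b$ be the allowance in force. For fixed stakes $\lambda_i\in[0,1/b]$, the wealth $\prod_{i\le t}\{1+\lambda_i(M_i-b)\}$ is nondecreasing in every miss. So are sums and maxima of such products, and their first crossing times are monotone. This includes the start-time mixture of Dubey and Huo. Stakes fitted to past misses need not give a monotone trigger, although they can still drive the alarm.

### 3.2 Calibrate on the window

**A new threshold uses the window as it stands.** For $m\ge0$ let
$$d_m=\max\{j\ge-1:\mathbb P(\mathrm{Bin}(m,u)\le j)\le\gamma\}.$$
For a set of $m$ queries, let $Q$ be the $(d_m+1)$-th largest of their incoming scores, or $+\infty$ if $d_m=-1$. Let $W=\{\tau-n+1,\dots,\tau\}$ be the window. If the score is unchanged, deploy $Q(W)$, which is the $k$-th smallest score in the window.

**A new score uses two thresholds.** Let $C=\{t\in W:M_t=0\}$ be the covered part of the window. Rescore the window with the incoming score $s'$ and deploy
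$$\hat q=\max\{Q(W),\,Q(C)\}. \tag{3}$$
Both terms use the full level $\gamma$.

**The window length may be left open.** For an unchanged score, the operator may instead fix a *plan* $\mathcal P$, a countable set of triples $(m,k,u)$. Let $U_{k:m}$ be the $k$-th smallest of the first $m$ terms of an i.i.d. uniform sequence. The plan's level is
$$\gamma(\mathcal P)=\mathbb P\bigl(1-U_{k:m}>u\text{ for some }(m,k,u)\in\mathcal P\bigr).$$
Any triple with $m\le\tau$ may be chosen after seeing the data. The single triple of Section 3.1 has level $\gamma$. Howard and Ramdas (2022) give plans of any fixed level with $u=1-k/m+O(\sqrt{\log\log m/m})$ for all large $m$.

## 4 Theoretical guarantees

Theorem 4.1 describes the data seen from a monotone trigger. Theorems 4.2–4.4 then certify a new threshold, a new score, and a score chosen from the misses.

### 4.1 The recent past dominates a fresh sample

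List vectors with the most recent entry first. Write $x\preceq y$ if
$$\#\{i\le m:x_i>c\}\le\#\{i\le m:y_i>c\}\qquad\text{for every length }m\text{ and every }c\in\mathbb R .$$
Equivalently, each order statistic of each prefix of $x$ is at most the corresponding one of $y$. Call a function *recency-monotone* if it is nondecreasing for $\preceq$. Such a function is nondecreasing in each coordinate. Examples include window sums, window quantiles and weighted quantiles whose weights decrease with age.

**Theorem 4.1 (Backward domination).** *Let $(X_t)_{t\in\mathbb Z}$ be i.i.d. real variables independent of $\xi$, and let $\tau$ be monotone in $(X_t)_{t\ge1}$. Under $\mathbb P_T$, the sequence $(X_\tau,X_{\tau-1},\dots)$ can be coupled with i.i.d. copies $X'_1,X'_2,\dots$ of the original law so that, almost surely,*
$$(X'_1,X'_2,\dots)\preceq(X_\tau,X_{\tau-1},\dots).$$

The variables with index $t\le0$ are auxiliary. Windows of length at most $\tau$ do not involve them.

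**Why it holds: waiting exchanges small values for fresh ones.** While the trigger has not fired, the past is biased downward. Advancing the window amounts to a chain of exchanges between a fresh value and those past values, and each exchange helps on average.

As an example, stop Bernoulli trials at the first success. Read backward, one sees a success followed by a geometric run of failures, whereas a fresh sequence shows the run first. The prefix counts are ordered, although the individual coordinates are not.

### 4.2 A threshold refresh keeps the exact certificate

**Theorem 4.2 (Look-back certificate).** *Let the scores $S_t$ be independent with arbitrary distribution functions $F_t$, and let $\tau$ be monotone in them. Let $q_{m,k}$ be the $k$-th smallest of $S_{\tau-m+1},\dots,S_\tau$. With $\mathbb P_T$-probability at least $1-\gamma(\mathcal P)$,*
$$\min_{\tau-m<i\le\tau}\{1-F_i(q_{m,k})\}\le u\qquad\text{for every }(m,k,u)\in\mathcal P\text{ with }m\le\tau .$$
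*If all $F_t=F$ and $\tau\ge n$, the miss rate $1-F(q_{n,k})$ is, under $\mathbb P_T$, stochastically at most $\mathrm{Beta}(n+1-k,k)$.*

**Why it matters: the search over time is free.** The trigger may inspect arbitrarily many windows, and the bound is still that of one fresh block. A deterministic trigger attains it when $F$ is continuous. Under drift, the next query's miss rate is at most $u$ plus the largest Kolmogorov distance between its score law and a law in the window.

### 4.3 Two thresholds certify any incoming score

Let $p=\mathbb P(M_1=1)$. Let $F$ be the distribution function of $s'(Z_1)$, and $F_{\rm cov}$ its distribution function given $M_1=0$. Put
$$q^*(v)=\max\{F^{-1}(1-v),\,F_{\rm cov}^{-1}(1-v)\}.$$

**Theorem 4.3 (Model replacement).** *Let the queries be i.i.d., let $\tau\ge n$ be monotone in the misses, and let $s'$ be any score fixed from $\mathcal H$. In parts (b) and (c), $q^*$ refers to a law with $0<p<1$.*

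*(a) Validity. The threshold (3) satisfies $\mathbb P_T(1-F(\hat q)>u)\le\gamma$.*

*(b) Necessity. Let a possibly randomized rule compute $\tilde q$ from the last $N$ pairs $(M_t,s'(Z_t))$ alone. Suppose its certificate is wrong with probability at most $\gamma$ for every law of the pairs and every almost surely finite trigger $\tau\ge N$ monotone in the misses. Then $\mathbb P(\tilde q<q^*(u))\le\gamma$ for every such trigger.*

*(c) Efficiency. Let $0<2\varepsilon<u$ and $n\varepsilon^2\ge\log(1/\gamma)$, and let $H=\{|C|\ge n/2\}$. For finite $T$,*
$$\mathbb P\bigl(\hat q>q^*(u-2\varepsilon),\ H,\ \tau<T\bigr)\le Te^{-n\varepsilon^2}.$$
*If $1-F(c_0)\ge u+\varepsilon$ at $c_0=F_{\rm cov}^{-1}(1-u+2\varepsilon)$, then for every $T\le\infty$,*
$$\mathbb P_T\bigl(\hat q\ne Q(W),\ H\bigr)\le2e^{-n\varepsilon^2}.$$

**Why it holds: one of the two thresholds is always safe.** The window over-represents the outgoing model's misses. If these queries are also the harder ones for the incoming model, $Q(W)$ is conservative. Otherwise the covered queries are the harder ones, and $Q(C)$ is conservative. The case is determined by the law and not by the sample, so no union bound is needed.

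**Why it matters: the second threshold costs little unless it is needed.** By (b), every valid rule of bounded memory must reach $q^*(u)$. By (c), ours stops at $q^*(u-o(1))$ when $\log T=o(n)$ and at least half the window is covered. When the two models tend to fail on the same queries, with the margin stated in (c), the second threshold is inactive with overwhelming probability.

### 4.4 Choosing the model from the misses has a bounded price

Now let the incoming score be $s_\theta$, with distribution function $F_\theta$. Here $\theta$ is any measurable function of $(\xi,M_1,\dots,M_\tau)$, and the family $(s_\theta)$ is jointly measurable but otherwise arbitrary. With independent binomials, define
$$\Psi_p(j)=\max\Bigl\{\mathbb P\bigl(\mathrm{Bin}(j,x)+\mathrm{Bin}(n-j,y)\le d\bigr):\ 0\le y\le x\le1,\ px+(1-p)y=u\Bigr\}$$
and
$$\Gamma_n=\sup_{0<p<1}\mathbb E\,\Psi_p(\mathrm{Bin}(n,p)).$$
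Write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Theorem 4.4 (Selection from the miss record).** *Let the queries be i.i.d., and let $\tau\ge n$ be monotone in the misses.*

*(a) With $I=n\,\mathrm{kl}(d/n\,\|\,u)$, the threshold (3) satisfies*
$$\mathbb P_T\bigl(1-F_\theta(\hat q)>u\bigr)\le\Gamma_n\le(1+I)e^{-I}.$$

*(b) Fix $\gamma$, let $z$ be the upper $\gamma$-quantile of the standard normal law, and let $n\to\infty$ with $k/n\to1-\alpha\in(0,1)$. Then*
$$\Gamma_n\longrightarrow\gamma+\tfrac14e^{-z^2/2}.$$
*The supremum of the error probability in (a), over laws, triggers, score families and selection rules, has the same limit.*

**Why it matters: the size of the model class is irrelevant.** The selection sees at least $n$ bits about the data. Only one statistic of those bits, the number of misses in the window, can bias the certificate.

### 4.5 Corollaries, and the failure modes they exclude

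**Corollary 4.5 (The look-back design space).**

*(a) Composition. Suppose each refresh $r$ meets the hypotheses of Theorem 4.2, 4.3 or 4.4 given its history $\mathcal H_r$, with i.i.d. queries. Charge it the corresponding level, and let the charges total at most $\delta_{\rm cal}$. Assume the deployment null: under a correct certificate, each query's conditional miss probability is at most its allowance $b_t$. Then for any predictable stakes $\lambda_t\in[0,1/b_t]$, the wealth $E_t=\prod_{i\le t}\{1+\lambda_i(M_i-b_i)\}$ over the whole deployment satisfies*
$$\mathbb P\Bigl(\sup_tE_t\ge1/\delta_e\Bigr)\le\delta_e+\delta_{\rm cal}.$$

*(b) Many change points. Let the queries be independent, with a law that changes at any number of unknown deterministic times. Consider the event that the window lies within one segment and its certificate is wrong for that segment's law. Its $\mathbb P_\infty$-probability is at most $\gamma$ in Theorem 4.3 and at most $\Gamma_n$ in Theorem 4.4.*

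*(c) The detection delay supplies the block. Let independent scores change law once, after an unknown deterministic query $\nu$. Let the earlier miss rate be at most $b$, and let $\tau$ be monotone. Fix $\lambda\in(0,1/b)$ and $\beta\in(0,1)$, and put*
$$R_t=\max_{0\le j\le t}\prod_{i=j+1}^t\{1+\lambda(M_i-b)\},\qquad \hat\nu=\max\{0\le t\le\tau:R_t<1/\beta\}.$$
*Recalibrate the same score on the last $\tau-\hat\nu$ queries, using a plan with a triple for every length (and threshold $+\infty$ for an empty window). The probability of issuing a certificate that is wrong for the law of query $\tau$ is at most $\gamma(\mathcal P)+\beta$.*

*If $\log\{1+\lambda(M_i-b)\}$ has post-change mean $g>0$ and range of length $w$, then for integers $\ell\ge2\log(1/\beta)/g$,*
$$\mathbb P(\tau<\infty,\ \hat\nu\ge\nu+\ell)\le e^{-\ell g^2/(2w^2)}.$$

*(d) Long-run coverage. Let the scores be i.i.d. throughout. End every epoch by the same rule, monotone in that epoch's misses, with fresh randomness and $n\le\tau\le L$ for a constant $L$. Deploy $q_{n,k}$ each time. Then almost surely*
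$$\limsup_{t\to\infty}\frac1t\sum_{i\le t}M_i\le\frac{n+1-k}{n+1}.$$

In (c), the number of post-change queries left out of the block has a tail bound that does not depend on $\nu$ or on the delay. A slower detection therefore yields a larger calibration block.

**Four moves break the guarantee.** Each drops one condition used above.

**Proposition 4.6 (Failure modes).** *In (a)–(c), let the scores be i.i.d. and continuous, with $0<p<1$.*

*(a) Triggering on good news. If the trigger waits for $n$ consecutive covered queries, the miss rate of $q_{n,k}$ is distributed as $p+(1-p)\,\mathrm{Beta}(n+1-k,k)$.*

*(b) Omitting the second threshold. If $u<1-p$, there are a monotone trigger and an incoming score for which the certificate of $Q(W)$ is wrong almost surely.*

*(c) Reaching into the outgoing calibration block. A window that overlaps the block that set $q_0$ can have error probability above $\gamma$, even for a trigger monotone in the misses.*

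*(d) Favoring older queries. In the setting of Theorem 4.1, let $D\subseteq\mathbb R^n$ be a coordinatewise decreasing event of probability $\gamma$ for a fresh block. Then*
$$\mathbb P_\infty\bigl((X_\tau,\dots,X_{\tau-n+1})\in D\bigr)\le n\gamma,$$
*and the factor $n$ cannot be reduced.*

## 5 Numerical examples

**Look-back removes the wait and keeps the allowance.** The table takes $n=1{,}000$, target miss rate $.10$ and level $.015$, for an epoch at least $n$ queries old. Its allowances are the Beta quantiles that Dubey and Huo tabulate at levels $.015$ and $1.5\times10^{-6}$. Nothing is simulated.

| Calibration data | Extra labels | Labeled queries waited | Allowance |
|---|---|---|---|
| Separately labeled block | 1,000 | 0 | .121 |
| Next $n$ labeled queries | 0 | 1,000 | .121 |
| Look-back, union bound over $10^4$ firing times | 0 | 0 | .150 |
| Look-back, Theorem 4.2 or 4.3, any horizon | 0 | 0 | .121 |

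Equal allowances do not imply equal answer sets. A look-back threshold can exceed a fresh one, by an amount that Theorem 4.3(c) bounds.

**Unrestricted selection widens the margin by about a fifth.** At $\gamma=.025$, the limit in Theorem 4.4(b) is $.062$. Using $\gamma=.009$ brings it below $.025$. This moves $z$ from $1.96$ to $2.37$, and the margin $u-d/n$ is asymptotically proportional to $z$.

## 6 Conclusion

Under a monotone trigger, the queries that prompt a refresh can also certify it. A new threshold needs no correction. A new score needs one additional quantile, and a score chosen from the misses needs an explicit adjustment of the level. Dependent streams, and windows that overlap earlier calibration blocks, remain open.

## Appendix A. Proofs

Besides the inequalities of Hoeffding, Chernoff and Ville, we use three published results.

- **Harris (1960).** If $f$ and $h$ are bounded functions of independent real variables, with $f$ coordinatewise nondecreasing and $h$ coordinatewise nonincreasing, then $\mathbb E[fh]\le\mathbb Ef\,\mathbb Eh$.
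- **Strassen (1965); Kamae et al. (1977).** Let $\mu,\mu'$ be probability laws on a Polish space with a closed partial order. If $\int f\,d\mu\le\int f\,d\mu'$ for all bounded measurable nondecreasing $f$, then $\mu$ and $\mu'$ have an almost surely ordered coupling.
- **Goldstein (2010).** For independent centered $V_i$ with total variance $\sigma^2>0$, the Wasserstein-1 distance from $\sum V_i$ to $N(0,\sigma^2)$ is at most $\sum\mathbb E|V_i|^3/\sigma^2$. It is therefore at most $1$ if all $|V_i|\le1$.

### A.1 One step of the window

**Lemma A.1.** *Let $Y_0,\dots,Y_N$ be i.i.d. Let $f,h:\mathbb R^N\to\mathbb R$ be bounded and measurable, with $f$ recency-monotone and $h$ coordinatewise nonincreasing. Then*
$$\mathbb E\bigl[\{f(Y_0,\dots,Y_{N-1})-f(Y_1,\dots,Y_N)\}\,h(Y_1,\dots,Y_N)\bigr]\ge0 .$$

*Proof.* For $0\le j\le N$, let $V^j$ consist of the first $N$ entries of
$$(Y_1,\dots,Y_j,Y_0,Y_{j+1},\dots,Y_N).$$
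The difference in braces equals $\sum_{j=1}^ND_j$, where $D_j=f(V^{j-1})-f(V^j)$.

Fix $j$ and condition on all variables except $Y_0$ and $Y_j$. Write $D_j=D_j(Y_0,Y_j)$ and $h=h_j(Y_j)$. Exchanging $Y_0$ and $Y_j$ exchanges $V^{j-1}$ and $V^j$, so $D_j$ is antisymmetric.

The prefixes of these two vectors agree as multisets at every length except $j$. At length $j$, the vector $V^{j-1}$ has $Y_0$ where $V^j$ has $Y_j$. Hence $Y_0\ge Y_j$ implies $V^j\preceq V^{j-1}$, and so $D_j\ge0$. It also implies $h_j(Y_j)\ge h_j(Y_0)$. Both signs reverse when $Y_0\le Y_j$. By exchangeability,
$$\mathbb E[D_j\,h_j(Y_j)]=\tfrac12\,\mathbb E\bigl[D_j\{h_j(Y_j)-h_j(Y_0)\}\bigr]\ge0 .$$
Sum over $j$. ∎

### A.2 Proof of Theorem 4.1

Fix $N$ and a bounded measurable recency-monotone $f$ on $\mathbb R^N$. Put $B_t=(X_t,\dots,X_{t-N+1})$ and $\bar f=\mathbb Ef(B_0)$. For finite $L$,
$$f(B_{\tau\wedge L})-f(B_0)=\sum_{t=0}^{L-1}\{f(B_{t+1})-f(B_t)\}\,\mathbf 1\{\tau>t\}.$$
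Given $\xi$ and $(X_i)_{i\le t-N}$, the indicator of $\{\tau>t\}$ is a nonincreasing function of $B_t$. Lemma A.1, with $Y_i=X_{t+1-i}$, shows that each summand has nonnegative mean. Thus $\mathbb Ef(B_{\tau\wedge L})\ge\bar f$.

Harris's inequality, applied given $\xi$, yields $\mathbb E[f(B_L)\mathbf 1\{\tau>L\}]\le\bar f\,\mathbb P(\tau>L)$. Subtracting gives
$$\mathbb E[f(B_\tau)\mathbf 1\{\tau\le L\}]\ge\bar f\,\mathbb P(\tau\le L).$$
Take $L=T-1$, or let $L\to\infty$ if $T=\infty$. The mean of $f(B_\tau)$ under $\mathbb P_T$ is then at least $\bar f$.

The relation $\preceq$ is closed, because order statistics are continuous. It is a partial order, because the prefix multisets determine the vector. Strassen's theorem gives an ordered coupling of the first $N$ entries.

Extend each of these couplings to the infinite sequences by conditional sampling. The extensions share their marginals and so form a tight family. By the portmanteau theorem, any weak limit point as $N\to\infty$ orders every finite prefix almost surely. ∎

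### A.3 Proof of Theorem 4.2

Represent $S_t=F_t^{-1}(U_t)$ with i.i.d. uniform $U_t$, and add independent uniforms for $t\le0$. The trigger is monotone in $(U_t)$. Let $U^*_{k:m}$ be the $k$-th smallest of $U_{\tau-m+1},\dots,U_\tau$.

For $m\le\tau$, at least $k$ indices in the window have $S_i\le q_{m,k}$, and at least $m-k+1$ have $U_i\ge U^*_{k:m}$. Some index $i$ has both properties, and for it
$$F_i(q_{m,k})\ge F_i(S_i)\ge U_i\ge U^*_{k:m}.$$
Theorem 4.1 gives a coupling in which $U^*_{k:m}\ge U_{k:m}$ for all $k\le m$ at once. The first claim follows from the definition of $\gamma(\mathcal P)$. The second follows from $1-U_{k:n}\sim\mathrm{Beta}(n+1-k,k)$. ∎

### A.4 Proof of Theorem 4.3

Let $\mathcal M=\sigma(\xi,M_1,M_2,\dots)$, with all misses defined by the outgoing configuration. The trigger, $W$ and $C$ are $\mathcal M$-measurable. Given $\mathcal M$, the queries are independent, and each has its original law conditioned on its own miss indicator. If $p\in\{0,1\}$, the window is therefore a fresh block and (a) is immediate. Assume $0<p<1$.

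Let $J$ be the number of misses in $W$. Theorem 4.1, applied to the misses, gives
$$J\ \text{stochastically dominates}\ \mathrm{Bin}(n,p)\ \text{under}\ \mathbb P_T. \tag{4}$$
For a set $A$ of query values, put $x=\mathbb P(Z_1\in A\mid M_1=1)$ and $y=\mathbb P(Z_1\in A\mid M_1=0)$. Given $\mathcal M$, the number $N_A$ of window queries in $A$ is distributed as $\mathrm{Bin}(J,x)+\mathrm{Bin}(n-J,y)$. If $x\ge y$, this law is stochastically increasing in $J$, so (4) implies
$$\mathbb P_T(N_A\le d)\le\mathbb P\bigl(\mathrm{Bin}(n,\,px+(1-p)y)\le d\bigr). \tag{5}$$

**(a)** Let $c=F^{-1}(1-u)$ and $A=\{s'\ge c\}$, so that $px+(1-p)y\ge u$. By (1), a wrong certificate requires both $Q(W)<c$ and $Q(C)<c$.

If $x\ge y$, the first event is $\{N_A\le d\}$. Its probability is at most $\gamma$ by (5) and (2).

If $x<y$, then $y\ge u$. The second event says that at most $d_{|C|}$ covered queries lie in $A$. Given $\mathcal M$, their number is $\mathrm{Bin}(|C|,y)$, so this event has conditional probability at most $\gamma$.

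**(b)** Fix the two conditional laws of $s'$ given the miss indicator, and a pattern $a\in\{0,1\}^N$. Given $\mathcal M$, on the event that the last $N$ indicators equal $a$, the output $\tilde q$ has a law $\mu_a$ that depends on neither $p$ nor the trigger.

Keep these conditional laws, but set the miss probability to $\eta\in(0,1)$. Stop at the first positive multiple of $N$ at which the last $N$ indicators are coordinatewise at least $a$. This trigger is monotone and almost surely finite. It stops on exactly the pattern $a$ with probability at least $(1-\eta)^N$. A threshold $q$ now has miss rate at least $(1-\eta)\{1-F_{\rm cov}(q)\}$. Validity therefore forces
$$(1-\eta)^N\,\mu_a\bigl\{q:(1-\eta)(1-F_{\rm cov}(q))>u\bigr\}\le\gamma .$$
Letting $\eta\downarrow0$ gives $\mu_a\{q<F_{\rm cov}^{-1}(1-u)\}\le\gamma$ for every $a$.

Averaging over patterns gives $\mathbb P(\tilde q<F_{\rm cov}^{-1}(1-u))\le\gamma$ under the original law and trigger. The hypothesis gives the same bound with $F$. Since $q^*(u)$ is one of these two quantiles, (b) follows.

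**(c)** For $m\ge n/2$, Hoeffding's inequality gives
$$\mathbb P(\mathrm{Bin}(m,u)\le m(u-\varepsilon))\le e^{-n\varepsilon^2}\le\gamma,$$
so $d_m+1>m(u-\varepsilon)$. Take $m$ i.i.d. scores, each exceeding a level $c$ with probability at most $u-2\varepsilon$. The event $Q>c$ needs at least $d_m+1$ exceedances. A second use of Hoeffding's inequality gives
$$\mathbb P(Q>c)\le e^{-n\varepsilon^2}. \tag{6}$$
Apply (6) at $c=q^*(u-2\varepsilon)$ to each of the at most $T-1$ possible windows and, given $\mathcal M$, to $C$. A union bound proves the first claim.

For the second, (6) gives $\mathbb P_T(Q(C)>c_0,\ H)\le e^{-n\varepsilon^2}$. The set $A=\{s'>c_0\}$ has $y\le u-2\varepsilon$ and total probability at least $u+\varepsilon$, so $x>y$. By (5), $d<nu$ and Hoeffding's inequality, $\mathbb P_T(Q(W)\le c_0)\le e^{-2n\varepsilon^2}$. On $H$, outside these two events, $Q(C)\le c_0<Q(W)$. ∎

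### A.5 Proof of Theorem 4.4

**(a)** We have $\Psi_p\ge\gamma$, by taking $x=y=u$. As before, we may therefore assume $0<p<1$.

Given $\mathcal M$, the selected score is fixed. Define $A,x,y$ for it as in the proof of Theorem 4.3(a). If $x<y$, the conditional error probability is at most $\gamma\le\Psi_p(J)$. If $x\ge y$, scale both down until $px+(1-p)y=u$. This only increases the probability of $\{N_A\le d\}$, so the conditional error probability is again at most $\Psi_p(J)$. Since $\Psi_p$ is nonincreasing, (4) gives the bound $\Gamma_n$.

For the explicit bound, fix $j$, a feasible pair $(x,y)$ and $\lambda\ge0$. Put
$$\hat p=\min(j/n,p),\qquad K(j)=n\,\mathrm{kl}(\hat p\,\|\,p),\qquad a_1=1-x+xe^{-\lambda},\qquad a_0=1-y+ye^{-\lambda}.$$
Markov's inequality, the fact that $a_1\le a_0$, and Jensen's inequality give, in that order,
$$\begin{aligned}
\mathbb P(\mathrm{Bin}(j,x)+\mathrm{Bin}(n-j,y)\le d)&\le e^{\lambda d}a_1^ja_0^{n-j}\\
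&\le e^{\lambda d}\bigl(a_1^{\hat p}a_0^{1-\hat p}\bigr)^n\\
&\le e^{K(j)}e^{\lambda d}\{pa_1+(1-p)a_0\}^n .
\end{aligned}$$
The last braces equal $1-u+ue^{-\lambda}$. Optimizing over $\lambda$ yields $\Psi_p(j)\le\min(1,e^{K(j)-I})$.

By Chernoff's bound, $\mathbb P(K(\mathrm{Bin}(n,p))\ge v)\le e^{-v}$ for $v\ge0$. Hence
$$\Gamma_n\le\int_0^\infty\min(1,e^{v-I})\,e^{-v}\,dv=(1+I)e^{-I}.$$

**(b), upper bound.** The Beta law concentrates, so $u\to\alpha$. With $\sigma_n^2=nu(1-u)$, equation (2) and the central limit theorem give $(nu-d)/\sigma_n\to z$.

Take any sequence $p=p_n$. Draw $J\sim\mathrm{Bin}(n,p)$, let $(x,y)$ be a feasible pair depending on $J$, and let $N_A$ be the resulting sum of binomials. Define
$$\zeta=\frac{np-J}{\sqrt{np(1-p)}},\qquad \rho=(x-y)\sqrt{\frac{p(1-p)}{u(1-u)}},\qquad \Delta=\frac{nu-N_A}{\sigma_n}.$$
The event $\{N_A\le d\}$ is $\{\Delta\ge z+o(1)\}$. The identity
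$$u(1-u)=p(1-p)(x-y)^2+px(1-x)+(1-p)y(1-y)$$
shows that $0\le\rho\le1$. Given $J$, the variable $\Delta$ has mean $\rho\zeta$ and variance $1-\rho^2+O(|J/n-p|)$. Goldstein's bound, applied given $J$, supplies a standard normal $G$ independent of $J$ with
$$\mathbb E\bigl|\Delta-\rho\zeta-\sqrt{1-\rho^2}\,G\bigr|\le\sigma_n^{-1}+O\bigl(\mathbb E|J/n-p|^{1/2}\bigr)\longrightarrow0. \tag{7}$$

Pass to a subsequence on which $np(1-p)$ converges in $[0,\infty]$. If the limit is finite, then $\rho\to0$ uniformly while $\mathbb E\zeta^2=1$. In that case $\mathbb P(N_A\le d)\to\gamma$.

If the limit is infinite, $\zeta$ converges in law to a standard normal $G'$. Cauchy–Schwarz gives $\rho\zeta+\sqrt{1-\rho^2}\,G\le(\zeta_+^2+G_+^2)^{1/2}$, where $v_+=\max(v,0)$. Therefore
$$\limsup\mathbb P(N_A\le d)\le\mathbb P\bigl((G'_+)^2+G_+^2\ge z^2\bigr)=\gamma+\tfrac14e^{-z^2/2}. \tag{8}$$
For the equality, the two quadrants with exactly one positive coordinate contribute $\gamma/2$ each, and the positive quadrant contributes $\tfrac14e^{-z^2/2}$. Choosing maximizing pairs and nearly maximizing $p_n$ bounds $\limsup\Gamma_n$.

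**(b), lower bound.** Let $\tau=n$ and $Z=(M,V,V')$, with independent $M\sim\mathrm{Bern}(u)$ and uniform $V,V'$. For $\rho\in[0,1]$ set
$$s_\rho(Z)=V'+\mathbf 1\{V\le(1-\rho)u+\rho M\}.$$
Its $(1-u)$-quantile is $1$. The set $A=\{s_\rho\ge1\}$ has $y=(1-\rho)u$ and $x=y+\rho$, so $\rho$ agrees with its earlier definition. Fix $\eta\in(0,1)$ and select
$$\rho=\min\{1,\max(\eta,\zeta/z)\}.$$

In probability, $|C|/n\to1-\alpha$ and $d_{|C|}/|C|\to\alpha$. Since $y\le(1-\eta)u$, we have $Q(C)<1$ with probability tending to one. By (7), the error probability converges to $\mathbb P(\rho G'+\sqrt{1-\rho^2}\,G\ge z)$, where $\rho$ is now computed from $G'$.

Let $\eta\downarrow0$. Up to null sets, this event becomes $G\ge z$ where $G'\le0$. It becomes $G\ge\sqrt{z^2-(G')^2}$ where $0<G'<z$, and it always holds where $G'\ge z$. This is the event in (8). Together with (a), this proves both limits. ∎

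## Appendix B. Corollaries and failure modes

### B.1 Proof of Corollary 4.5

**(a)** This is the argument of Dubey and Huo with our certificates substituted. Given $\mathcal H_r$, refresh $r$ issues a wrong certificate with probability at most its charge. The tower property and a union bound show that some certificate is wrong with probability at most $\delta_{\rm cal}$.

Set the wealth to zero from the first query served under a wrong certificate. Correctness is determined before that query arrives, so the modified wealth is a nonnegative supermartingale. By Ville's inequality, it reaches $1/\delta_e$ with probability at most $\delta_e$. It equals $E_t$ when no certificate is wrong.

**(b)** Let $\gamma'$ be the relevant level, and consider a segment $(\nu_j,\nu_{j+1}]$ of length at least $n$. Condition on $\xi$ and the first $\nu_j$ queries, on the event $\tau>\nu_j$. Then $\max(\tau-\nu_j,n)$ is monotone in the later misses. It equals $\tau-\nu_j$ whenever the window lies in the segment.

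Continue the segment's law indefinitely, which affects nothing up to $\nu_{j+1}$, and apply the theorem with $T=\nu_{j+1}-\nu_j+1$. After averaging, the segment contributes at most $\gamma'$ times the probability that $\tau$ falls in it. These contributions sum to at most $\gamma'\,\mathbb P(\tau<\infty)$.

**(c)** As $j$ decreases from $\nu$, the products defining $R_\nu$ form a nonnegative supermartingale started at one. Hence $\mathbb P(R_\nu\ge1/\beta)\le\beta$. Off that event, either $\tau\le\nu$ or $\hat\nu\ge\nu$. In both cases, every index in the window has the same score law as index $\tau$. Theorem 4.2 gives the first claim.

Let $\Sigma_j$ be the sum of the first $j$ post-change log-factors, so that $\log R_{\nu+j}\ge\Sigma_j$. If $\hat\nu\ge\nu+\ell$, some $j\ge\ell$ has $\Sigma_j<\log(1/\beta)\le gj/2$. With $\eta=2g/w^2$, Hoeffding's lemma makes
$$\exp\{\eta(gj-\Sigma_j)-\eta^2w^2j/8\}$$
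a supermartingale. At that $j$ it is at least $e^{\ell g^2/(2w^2)}$. Apply Ville's inequality.

**(d)** Put $\alpha=(n+1-k)/(n+1)$, and let $p_r$ be the miss rate in epoch $r$. Let $e(p)$ be the mean epoch length at miss rate $p$. Monotonicity of the trigger makes $e$ nonincreasing. Let $D_r$ be the sum of $M_i-\alpha$ over epoch $r$. By Wald's identity,
$$\mathbb E[D_r\mid\mathcal H_r]=(p_r-\alpha)\,e(p_r)\le(p_r-\alpha)\,e(\alpha).$$
Theorem 4.2 gives $\mathbb E[p_{r+1}\mid\mathcal H_r]\le\alpha$. Two applications of the strong law for bounded martingale differences yield $\limsup_R R^{-1}\sum_{r\le R}D_r\le0$. The claim follows because epoch lengths lie in $[n,L]$. ∎

### B.2 Proof of Proposition 4.6

**(a)** Given the misses, the values $F(S_t)$ in the window are i.i.d. uniform on $(0,1-p)$. Thus $F(q_{n,k})$ has the law of $(1-p)U_{k:n}$.

**(b)** Take $s'=-s$ and wait for $n$ consecutive misses. Then $Q(W)<-q_0$, so its miss rate is at least $1-p>u$.

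**(c)** Take uniform scores, $n=k=2$ and $q_0=\max(S_{-1},S_0)$. Let $\tau=1$ if $M_1=1$, and $\tau=2$ otherwise. The new threshold is $S_1$ in the first case and $\max(S_1,S_2)$ in the second. For $c\in(0,1)$, it falls below $c$ with probability
$$\frac{c^3}3+c\Bigl(c-\frac{c^3}3\Bigr)=c^2+\frac{c^3(1-c)}3 .$$
At $c=1-u$, this exceeds $\gamma=c^2$.

**(d)** Let $B_t=(X_t,\dots,X_{t-n+1})$. Condition on $\xi$ and $(X_i)_{i\le t-n}$, which determine whether $\tau>t-n$. Harris's inequality gives
$$\mathbb P(B_t\in D,\ \tau=t)\le\mathbb P(B_t\in D,\ t-n<\tau\le t)\le\gamma\,\mathbb P(t-n<\tau\le t).$$
Summing over $t\ge1$ gives $n\gamma\,\mathbb P(\tau<\infty)$.

For sharpness, stop $\mathrm{Bern}(\eta)$ trials at the first success. Let $D$ require that all entries but the most recent be zero, so that $\gamma=(1-\eta)^{n-1}$. Then
$$\mathbb P(B_\tau\in D)=\sum_{t\ge1}\eta(1-\eta)^{\max(t,n)-1}=\gamma\{1+(n-1)\eta\}.$$
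The factor tends to $n$ as $\eta\uparrow1$. ∎

## Appendix C. Related work

**Bias after stopping.** Starr and Woodroofe (1968) showed that stopping at an upper boundary biases the sample mean upward. Shin et al. (2019, 2020) extend this to monotone rules, conditioning events and the expected empirical distribution function. Theirs is the closest earlier work, and our monotonicity condition is theirs. They compare expectations of averages over the whole stopped sample. Theorem 4.1 compares the joint law of all windows ending at the stopping time.

**Stochastic orders.** For the first passage of a renewal process, the case $m=1$ of Theorem 4.1 is the inspection paradox (Angus, 1997). On permutations, $\preceq$ is the Bruhat order. Functions monotone under transpositions were studied by Hollander et al. (1977). The limit in (8) is a chi-bar-square tail, familiar from one-sided multivariate testing (Kudô, 1963).

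**Inference after detection.** Saha and Ramdas (2025) construct confidence sets for a change point after an arbitrary detector, and for the pre- and post-change parameters of parametric families. The backward supermartingale in Corollary 4.5(c) is a device they also use. Our addition is the distribution-free certificate on the window it selects.

**Conformal calibration under selection and drift.** Bao et al. (2025) and Sale and Ramdas (2025) choose calibration points to preserve exchangeability with a selected test point. Barber et al. (2023) bound the coverage of weighted conformal sets under drift at a fixed time. Here the selected object is the time of calibration, and the target is the miss rate of the threshold deployed afterward.
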